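# A Computational Noise Threshold for Data-Driven Inverse Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In data-driven inverse optimization, one observes noisy optimal solutions and wants to predict the solutions in new contexts. Least squares needs few samples for this task but is hard to compute, which has motivated tractable surrogates such as the Fenchel-Young loss. We show that, if Learning with Errors is subexponentially hard, no tractable method works for all linear programs. Our forward problem is a minimum cut problem on a known graph, with costs linear in the context and independent Gaussian noise on the decisions. With $p$ parameters and noise variance at most $1/(80\ln p)$, rounding gives vanishing decision error in polynomial time. At variance $(\ln p)^{-1+\varepsilon}$ or more, no polynomial-time method is asymptotically better than ignoring the data, although least squares still succeeds with polynomially many samples. Worst-case tractability therefore ends at variance $(\ln p)^{-1+o(1)}$.

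## 1. Introduction

Inverse optimization infers an optimization model from its solutions (Ahuja and Orlin 2001, Chan et al. 2025). A main use of the fitted model is to predict future decisions. For a linear program with exactly observed solutions, fitting the costs is again a linear program.

Noise changes the picture. Aswani et al. (2018) showed that two standard convex methods are inconsistent when decisions are observed with additive noise. Their least squares estimator is consistent, but it is nonconvex. Li, Wu and Mao (2025) proposed the convex Fenchel-Young (FY) loss as a surrogate and bounded the decision error by the excess FY risk plus a regularization error. They obtained a finite-sample bound for Euclidean balls under a well-specification condition, and left general feasible regions open. Behind both papers lies one question: *when the linear model is correct and the noise is independent, can an efficient method always achieve small decision error?*

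In this paper, we answer the question negatively under a standard lattice assumption. The answer is negative already for minimum cut, whose constraints are totally unimodular and whose solutions are binary. It covers every predictor, whether or not it estimates a parameter, and every fixed positive noise variance. We also locate the onset of hardness: up to a factor $(\ln p)^{o(1)}$, no efficient method tolerates more variance than coordinatewise rounding.

The idea is as follows. A cost that is linear in the context can decrypt an encrypted bit, except on a small set of ciphertexts. A learner who could locate these failures would discard them and solve a linear program. The forward problem must therefore repair every failure using other decision variables, and those variables are observed too. We perform the repairs by further decryptions, which need repairs of their own. We design this cascade so that it dies out, and so that its noisy image has almost the same law whether or not a repair was needed.

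### 1.1. Related Work

**Inverse Optimization.** Aswani et al. (2018) proved that exact minimization of their risk is NP-hard. In their reduction the parameter enters nonlinearly and the data need not come from the model, so it leaves our question open. For exact observations, Fatemi et al. (2026) give tight generalization bounds, using the incenter estimator of Zattoni Scroccaro et al. (2025). Bärmann et al. (2017) control regret by gradient methods, and Sakaue et al. (2025) give an FY interpretation and gap-dependent bounds. Proposition 1 below adapts such known arguments and serves only as a benchmark.

**Learning with Noisy Labels.** Halfspaces are learnable in polynomial time under random label noise, with no margin assumption (Blum et al. 1998). The closest negative result is the statistical query lower bound of Diakonikolas et al. (2025) for multiclass linear classifiers, which uses a singular noise matrix. Our noise acts invertibly and independently on each coordinate, and our bound applies to general algorithms.

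**Techniques.** Decrypting lattice ciphertexts by polynomial thresholds goes back to Klivans and Sherstov (2009). Lemma 1 is a discrete version of constructions of Diakonikolas et al. (2022) and Tiegel (2023). Evaluating circuits by networks with geometric weights is due to Goldschlager et al. (1982). We also use moment matching (Lepski et al. 1999, Bogdanov et al. 2016) and the second-moment method for mixtures (Ingster and Suslina 2003). Hiding a computation from noisy observation is the subject of leakage-resilient cryptography (Ishai et al. 2003, Duc et al. 2014). Those schemes draw fresh secret randomness, whereas an optimal decision is a deterministic function of the parameter and the public context.

## 2. Problem Formulation

### 2.1. Forward and Inverse Optimization

Let $G$ be a known directed graph on $d$ nodes. For a context $u\in\{0,1\}^m$ and a parameter $\theta\in\mathbb R^{d\times m}$ with $p=dm$ entries, the forward problem is

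$$\max_{x\in\mathcal X_G}\ (\theta u)^\top x,\qquad \mathcal X_G=\{x\in[0,1]^d: x_v\le x_{v'}\text{ for every arc }(v,v')\}. \tag{1}$$

This is the maximum closure problem. Its vertices are binary, and it is solved by one minimum cut (Picard 1976). We write $x^\star(\theta;u)$ for its lexicographically first optimal vertex.

**Assumption 1 (Noisy Decisions).** The data $(U_i,Y_i)_{i\le n}$ are i.i.d., with $U_i\sim P_U$ and $Y_i=x^\star(\theta^\star;U_i)+W_i$. The noise $W_i\sim N(0,\sigma^2I_d)$ is independent of $U_i$. The matrix $\theta^\star$ is integral, and for $\theta^\star$ problem (1) almost surely has a unique solution.

**Decision Error.** A *predictor* receives $G$, $\sigma$, the data and a fresh context $U\sim P_U$, and returns any $\hat x\in\mathbb R^d$. Its decision error is

$$D=\mathbb E\,\|\hat x-x^\star(\theta^\star;U)\|_2^2,$$

averaged over all randomness. Its running time includes reading the data, which it does to finite precision. An estimator $\hat\theta$ gives the predictor $x^\star(\hat\theta;U)$. The constant prediction $(1/2,\dots,1/2)$ has $D=d/4$.

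### 2.2. Estimators for Inverse Optimization

**Proposition 1 (Three Benchmarks).** Suppose Assumption 1 holds, and let $V=p\ln(3n4^d)$.

1. **Unlimited computation:** least squares has $D\le(16\sigma^2+3d)V/n$.
2. **Small noise:** if $\sigma^2\le 1/(16\ln(nd))$, rounding followed by linear programming has $D\le4dV/n$.
3. **Small parameters:** a stochastic gradient method has $D\le d\,\|\theta^\star\|_F\sqrt{p(1+\sigma^2)/n}$.

With $n=p^4$, part 2 gives $D=O(1/p)$ in polynomial time whenever $\sigma^2\le1/(80\ln p)$. Part 3 gives a polynomial-time method at any fixed noise level if the entries of $\theta^\star$ have $O(\ln p)$ bits. We next show that the problem becomes hard when both restrictions are slightly relaxed. Proofs omitted from the text are in the supplement.

## 3. Inverse Optimization above the Rounding Threshold

### 3.1. Hardness of the Decision Error

For a dimension $\lambda$, let $q=8\lambda^2$. Let $\chi$ be the discrete Gaussian on $\mathbb Z$ of width $c\sqrt\lambda$, for a large constant $c$. A Learning with Errors (LWE) sample with key $\kappa\in\mathbb Z_q^\lambda$ is $(a,\langle a,\kappa\rangle+e \bmod q)$, where $a$ is uniform and $e\sim\chi$ (Regev 2009).

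**Assumption 2 (Subexponential LWE).** For every $\beta<1$ and all large $\lambda$, no circuit of size $\exp(\lambda^\beta)$ distinguishes LWE samples with a common uniform key from uniform samples with advantage $\lambda^{-3}$.

This is a nonuniform version of the assumption in Diakonikolas et al. (2023), with a weaker requirement on the advantage.

**Theorem 1 (Noise Threshold).** Suppose Assumption 2 holds, and fix $\varepsilon\in(0,1]$. There are graphs $G_\lambda$ with $d\to\infty$, and families $\mathcal F_\lambda$ of pairs $(\theta^\star,P_U)$ as in Assumption 1, with the following properties.

1. Every entry of $\theta^\star$ has at most $(\ln p)^3$ bits.
2. If $\sigma^2\ge(\ln p)^{-1+\varepsilon}$, then every predictor with running time at most $T=p^{(\ln p)^{\varepsilon/60}}$ satisfies
$$\max_{\mathcal F_\lambda}D\ \ge\ (1-o(1))\,\frac d4 .$$

On the same instances, at any bounded variance, least squares reaches $D=O(1/p)$ with $p^4$ samples. The obstacle is thus purely computational.

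**Corollary 1 (No Tractable Surrogate).** Suppose Assumption 2 holds, and fix $\sigma>0$ and $C\ge1$. Let $B$ bound the bit length of the entries of $\theta^\star$. No predictor running in time polynomial in $(n,p,B)$ guarantees $D\le(pB)^Cn^{-1/C}$ under Assumption 1.

Indeed, $n=\lceil(pB)^{C^2}\rceil$ would give $D\le1$ in time polynomial in $p$ on $\mathcal F_\lambda$. The corollary covers every polynomial-time implementation of the FY approach, whatever the regularizer and its tuning.

**Remark 1 (Other Noise Models).** The proof needs only that the coordinates pass independently through one efficiently samplable channel with $\ln A\le(\ln p)^{1-\varepsilon}$. Here $A$ is one plus the $\chi^2$-divergence of the output law at $1$ from the output law at $0$. For Gaussian noise, $A=e^{1/\sigma^2}$. For bit flips of probability $\gamma\le1/2$, we have $A\le1/\gamma$. The theorem therefore also holds for flip probabilities as small as $\exp(-(\ln p)^{1-\varepsilon})$.

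**Parameters.** From now on $\lambda$ is large and $\zeta=\varepsilon/60$. Set

$$M=\lceil e^{\lambda^{1-2\zeta}}\rceil,\quad J=\lceil\lambda^{1-3\zeta}\rceil,\quad r=\lceil\lambda^{\zeta}\rceil,\quad s=\lceil\lambda^{5\zeta}\rceil,$$
$$K=64sr^6,\quad L=8s\lceil\lambda^{2\zeta}\rceil,\quad H=JL,\quad b=(LK+2)^3,$$
$$\alpha=e^{-\lambda^{1-6\zeta}},\qquad \psi=e^{-\lambda^{2\zeta}},\qquad \delta=e^{-\lambda^{1-\zeta}/10}.$$

Then $b=O(\lambda^{54\zeta})$ and $H=O(\lambda^{1+4\zeta})$. Comparing exponents gives

$$b^{J+1}\le M,\quad b\alpha\le\tfrac12,\quad 4b\psi\le1,\quad M(Lb\alpha)^s+(b\psi)^J\le\delta,\quad M^{-r/10}\le\delta. \tag{2}$$

### 3.2. The Forward Problem

**Encryption.** An encryption of a bit $z$ under the key $\kappa$ is $(a,\langle a,\kappa\rangle+e+zq/2)\in\mathbb Z_q^{\lambda+1}$. Here $a$ is uniform, and $e\sim\chi$ is conditioned on $|e|<q/4$.

**Lemma 1 (Linear Decryption with Erasures).** There is a map $\varphi:\mathbb Z_q^{\lambda+1}\to\{0,1\}^{m_0}$, with $m_0\le M$ and first coordinate $1$, computable in time polynomial in $M$, with the following property. For every key $\kappa$ there is an integer vector $\omega_\kappa$ with $\|\omega_\kappa\|_\infty\le M$ such that $F_\kappa(c)=\omega_\kappa^\top\varphi(c)$ satisfies:

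1. $1\le|F_\kappa(c)|\le M$ for all $c$;
2. $F_\kappa(c)<0$ for every encryption $c$ of $0$;
3. $F_\kappa(c)>0$ with probability at least $1-\alpha$ for a random encryption $c$ of $1$.

We call an encryption of $1$ *erased* if $F_\kappa(c)<0$.

**Blocks.** A *register* $\rho$ is a group of nodes $\rho[\xi]$. It is a *pair register* if $\xi$ ranges over $[M]^2$, and a *triple register* if $\xi$ ranges over $[M]^3$.

A *block* has indices $1,\dots,LK+2$. They are divided into consecutive layers: $I_0=\{1,2\}$, followed by $I_1,\dots,I_L$ of size $K$. The block has a pair register $\rho_{ij}$ for all $i<j$. It has a triple register $\rho_{ijl}$ whenever $i<j$ and $l$ lies in the layer immediately after that of $j$. It thus has at most $b$ registers.

The *stage* of a register is the layer of its largest index. The only register of stage $0$ is the *root* $\rho_{12}$. The arcs allow a triangle to be selected only together with its three sides:

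$$x_{\rho_{ijl}[\xi_1,\xi_2,\xi_3]}\le\min\{x_{\rho_{ij}[\xi_1,\xi_2]},\ x_{\rho_{il}[\xi_1,\xi_3]},\ x_{\rho_{jl}[\xi_2,\xi_3]}\}. \tag{3}$$

**The Graph.** Blocks form a tree with depths $0,\dots,J-1$, starting from a single block. Every stage-$L$ pair register of a block of depth less than $J-1$ is also the root of its own child block. A register of stage $t$ in a block of depth $j$ has *height* $jL+t\in\{0,\dots,H\}$.

Finally, we add $M^5$ *output nodes* $o$. Each has the single constraint $x_o\le x_{v_0}$, where $v_0=\rho_{12}[1,1]$ in the block of depth $0$. This defines $G_\lambda$.

**Contexts and Costs.** A context lists $\varphi(c_v)$ for one string $c_v\in\mathbb Z_q^{\lambda+1}$ per pair node $v$. Fix keys $\kappa_0,\dots,\kappa_H$ and let $\Lambda=M^7$. The objective coefficients are as follows.

| Node | Priority | Coefficient |
|---|---|---|
| pair node $v$ of height $\tau$ | $2\tau+1$ | $\Lambda^{2\tau+1}F_{\kappa_\tau}(c_v)$ |
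| triple node of height $\tau$ | $2\tau$ | $\Lambda^{2\tau}$ |
| output node | $0$ | $1$ |

These are linear in the context and define $\theta^\star$. By (2) there are at most $M$ registers in total. Hence

$$M^5\le d\le M^5+M^4,\qquad m\le M^4,\qquad 5\ln M\le\ln p\le10\ln M. \tag{4}$$

The entries of $\theta^\star$ have $O(H\ln M)=O(\lambda^{2+2\zeta})$ bits, which is at most $(\ln p)^3$.

**Lemma 2 (Optimal Solution).** For all keys and strings $c_v$, problem (1) has a unique solution. It is determined, in decreasing order of priority, by these rules.

1. The triple node in (3) equals $1$ exactly when its sides in $\rho_{il}$ and $\rho_{jl}$ both equal $1$.
2. A pair node $v$ of height $\tau$ equals $1$ exactly when $F_{\kappa_\tau}(c_v)>0$ or $v$ is a side of a selected triple node of height $\tau+1$.
3. Every output node equals $x_{v_0}$.

So an erased pair node is repaired whenever its two indices have a common selected neighbor in the next layer.

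### 3.3. The Context Distribution

We will choose a decision $\bar x$ first and then encrypt it. In each block, the number of active indices per layer follows a random process. After an erasure the next layer must be nonempty. Otherwise the process may die. The next lemma provides two such transitions that agree on their first $r$ moments. We write $(Pg)(k)=\sum_{k'}P(k,k')g(k')$.

**Lemma 3 (Matching Transitions).** There are Markov kernels $P_0,P_1$ on $\{0,\dots,K\}$, both absorbing at $0$, such that:

1. **Moments:** if $g$ is a polynomial of degree at most $r$, then $P_0g=P_1g$, and this function is a polynomial of degree at most $\deg g$.
2. **Death and survival:** $P_0(k,0)\ge1/(4s)$ for all $k$, and $P_1(k,0)=0$ for $k\ge2$.
3. **Slow decrease:** if $k'>0$ and $P_f(k,k')>0$, then $k'\ge\min\{k-f,s\}$.

A register *holds* $\xi$ if $\bar x$ is $1$ at $\rho[\xi]$ and $0$ at its other nodes. It is *empty* if $\bar x$ vanishes on it.

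**Algorithm 1 (Planted Context and Decision).** The input is the keys. Every node is encrypted under the key of its height.

1. Draw a uniform bit $z$ and set all output nodes to $z$. The root of the first block holds $(1,1)$ if $z=1$ and is empty otherwise.
2. Process the blocks by increasing depth. Blocks of equal depth run in parallel and independently. If a block's root holds $(w_1,w_2)$, declare indices $1,2$ active and set $k_0=K$. Otherwise declare them inactive and set $k_0=0$. For $t=0,\dots,L-1$:
   - Let $c_v$ be a fresh encryption of $\bar x_v$ for every pair node $v$ of stage $t$. Set the *flag* $f_t$ to $1$ if any of these is erased, and to $0$ otherwise.
   - Draw $k_{t+1}\sim P_{f_t}(k_t,\cdot)$. Activate a uniform $k_{t+1}$-subset of $I_{t+1}$. Give every $i\in I_{t+1}$ an independent uniform symbol $w_i\in[M]$.
   - Let each register of stage $t+1$ hold the symbols of its indices if all of them are active, and be empty otherwise.
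3. Encrypt $\bar x_v$ for the pair nodes of height $H$. Return $z$, $\bar x$ and $U=(\varphi(c_v))_v$.

Let $P_U$ be the law of $U$. The family $\mathcal F_\lambda$ consists of the pairs $(\theta^\star,P_U)$ for all choices of keys.

## 4. Theoretical Analysis

We show that the planted decision is optimal and that its noisy image hides the flags. We then remove the ciphertexts one height at a time.

### 4.1. Optimality and Hiding

**Lemma 4 (The Planted Decision Is Optimal).** For all keys, $\mathbb P(\bar x\ne x^\star(\theta^\star;U))\le\delta$.

For a register $\rho$ of stage at least $1$ in a block, its *cone* consists of its own nodes and, if it is the root of a child block, all nodes of that block and its descendants. Within a block these cones are disjoint.

Let $A=e^{1/\sigma^2}$. Under the hypothesis of Theorem 1, (4) gives $\ln A\le\lambda^{1-60\zeta}$. Thus $b\ln(4A)=O(\lambda^{1-6\zeta})$, and

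$$(4A)^b\le M^{1/4}. \tag{5}$$

**Lemma 5 (The Flags Are Hidden).** Suppose (5) holds. Fix the keys, a block, a stage $t<L$, and the history of the block before $k_{t+1}$ is drawn. Continue Algorithm 1 with $f_t$ replaced by $f\in\{0,1\}$. Let $Q_f$ be the law of $\bar x+W$ on the cones of the block's registers of stage greater than $t$. Then $\mathrm{TV}(Q_0,Q_1)\le\delta$.

The bound $\delta$ is smaller than every inverse polynomial in $p$. This matters because the predictor may see any polynomial number of samples.

### 4.2. Decision Error

*Proof of Theorem 1.* Part 1 was checked in Section 3.2, and Lemma 2 gives uniqueness. For part 2, fix a predictor, stopped after $T$ steps, that uses $n\le T$ samples. By (4),

$$\ln T=O(\lambda^{(1-2\zeta)(1+\zeta)})=o(\lambda^{1-\zeta}).$$

*Hybrids.* For $0\le\tau\le H+1$, define the experiment $\mathcal H_\tau$ as follows. Draw independent uniform keys. Run Algorithm 1 independently $n+1$ times and add noise to each $\bar x$. Then overwrite all ciphertexts of height at least $\tau$ by independent uniform strings. Reveal, for each run, the bit $z$, the strings, and $\bar x+W$.

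Consider this test. Train the predictor on the first $n$ runs and give it the context of the last. Choose a uniform output node $o$ and clip $\hat x_o$ to $[0,1]$. Accept with probability $(\hat x_o-z_{n+1})^2$.

In $\mathcal H_0$ the bit $z_{n+1}$ is independent of the predictor's input. The test therefore accepts with probability at least $1/4$.

*Removing the flags of one height.* Fix $\tau\le H$. Let $\mathcal H'_{\tau+1}$ and $\mathcal H'_\tau$ be the versions of $\mathcal H_{\tau+1}$ and $\mathcal H_\tau$ in which all flags computed from ciphertexts of height $\tau$ are replaced by $0$. For $\tau=H$ nothing changes.

For $\tau<H$, condition on the keys and on everything generated up to and including the ciphertexts of height $\tau$. Higher ciphertexts are overwritten. Hence the flags affect the revealed data only through $\bar x+W$ on the nodes of height greater than $\tau$.

These nodes are the disjoint union of the sets in Lemma 5, taken over the blocks that have a stage $t<L$ at height $\tau$. There are at most $M$ such blocks per run, and they continue independently. Each primed experiment is therefore within $(n+1)M\delta$ of its unprimed version in total variation.

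*Removing the ciphertexts of that height.* In the primed experiments, $\kappa_\tau$ is used only to encrypt. Given challenge samples $(a,a_0)$, a circuit can draw all other keys itself and simulate the experiment. For each pair node $v$ of height $\tau$, it takes a fresh challenge sample and uses $(a,a_0+\bar x_vq/2)$.

Uniform challenges produce $\mathcal H'_\tau$. LWE challenges produce $\mathcal H'_{\tau+1}$, apart from the conditioning on $|e|<q/4$, which fails with probability $e^{-\Omega(\lambda^3)}$ per sample. This conditioning and finite-precision sampling cost $O(\delta)$ in total variation.

The simulation and the test have size polynomial in $T$, which is below $\exp(\lambda^{1-\zeta})$. By Assumption 2, the acceptance probabilities in the two primed experiments differ by at most $\lambda^{-3}+O(\delta)$.

*Conclusion.* Summing over $\tau$, the test accepts in $\mathcal H_{H+1}$ with probability at least

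$$\tfrac14-(H+1)\big(\lambda^{-3}+O(TM\delta)\big)=\tfrac14-o(1).$$

By Lemma 4, replacing every $\bar x$ by $x^\star(\theta^\star;U)$, and $z$ by $x^\star_{v_0}(\theta^\star;U)$, changes this probability by at most $(n+1)\delta=o(1)$. After the replacement the data follow Assumption 1 exactly.

Clipping does not increase the error, and there are $M^5=(1-o(1))d$ output nodes. The average of $D$ over the keys is thus at least $(1-o(1))d/4$. ∎

## 5. Conclusion

Under subexponential LWE, an arbitrarily small fixed amount of Gaussian noise makes the decisions of a linear program unpredictable in polynomial time, even though polynomially many samples determine them. For minimum cut, the transition occurs at variance $(\ln p)^{-1+o(1)}$. Efficient guarantees on the decision error must therefore use further structure, such as a margin, curvature, or regular contexts.

The result is a worst-case statement over graphs and context distributions, and the time lower bound is quasi-polynomial. It does not rule out small regret relative to $\|\theta^\star\|_F$. We leave open whether shortest path and assignment problems are hard in the same way.

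## EC.1. Supplementary for Section 2

*Proof of Proposition 1.* Let $\Delta_\theta(u)=x^\star(\theta;u)-x^\star(\theta^\star;u)$. On $2n$ fixed contexts, the decisions are determined by the signs of at most $k=n4^d$ linear forms in $\theta$. These have at most $\sum_{j\le p}2^j\binom kj\le(2k+1)^p\le e^V$ sign patterns. We use the standard fact that if $e^V$ random variables each satisfy $\mathbb Ee^{\gamma Z}\le1$, then their maximum has mean at most $V/\gamma$.

Take independent copies $U_i'$ of the contexts. Put $g_i=\|\Delta_\theta(U_i)\|^2/d$ and $g_i'=\|\Delta_\theta(U_i')\|^2/d$, both in $[0,1]$. Then

$$g_i'-2g_i=\tfrac32(g_i'-g_i)-\tfrac12(g_i'+g_i).$$

By symmetry we may multiply the first term by independent random signs. Since $(g_i'-g_i)^2\le g_i'+g_i$, the fact applies to the sum over $i$ with $\gamma=4/9$. Hence every estimator satisfies

$$nD\le2\,\mathbb E\sum_i\|\Delta_{\hat\theta}(U_i)\|^2+\tfrac94dV. \tag{6}$$

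(1) Comparing the least squares objective at $\hat\theta$ and $\theta^\star$ gives

$$\sum_i\|\Delta_{\hat\theta}(U_i)\|^2\le\max_\theta\sum_i\big(4W_i^\top\Delta_\theta(U_i)-\|\Delta_\theta(U_i)\|^2\big).$$

The fact, with $\gamma=1/(8\sigma^2)$, bounds the mean of the right side by $8\sigma^2V$. Now apply (6).

(2) Round $Y_i$ to $X_i\in\{0,1\}^d$. Some coordinate is wrong with probability at most $nd\,e^{-1/(8\sigma^2)}\le1/(nd)$. Find $\hat\theta$ with

$$(\hat\theta U_i)^\top(X_i-x)\ge\|X_i-x\|_1\quad\text{for all }i\text{ and all }x\in\mathcal X_G,$$

and return $0$ if there is none. The right side is affine in $x$ on the cube, so duality turns this into a linear program of polynomial size.

When the rounding is correct, $d\theta^\star$ is feasible, and every feasible $\hat\theta$ reproduces all $n$ decisions. The expected sum in (6) is therefore at most $1$, which gives the claim.

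(3) Let $\theta_1=0$ and $\theta_{i+1}=\theta_i-Z_i$, where $Z_i=(x^\star(\theta_i;U_i)-Y_i)U_i^\top$. Return a uniformly random one of $\theta_1,\dots,\theta_n$.

We have $\mathbb E\|Z_i\|_F^2\le p(1+\sigma^2)$ and $\mathbb E\langle Z_i,\theta_i\rangle\ge0$. Also, $-\mathbb E\langle Z_i,\theta^\star\rangle$ is the expected objective loss of $\theta_i$. Telescoping $\|\gamma\theta_i-\theta^\star\|_F^2$ bounds the sum of these losses by

$$\frac{\|\theta^\star\|_F^2}{2\gamma}+\frac{\gamma np(1+\sigma^2)}2$$

for every $\gamma>0$. Optimizing $\gamma$ gives average loss at most $\|\theta^\star\|_F\sqrt{p(1+\sigma^2)/n}$. By integrality and uniqueness, each wrong vertex loses at least $1$, and its squared error is at most $d$. ∎

## EC.2. Supplementary for Section 3

*Proof of Lemma 1.* Represent residues by $0,\dots,q-1$. For $c=(a,a_0)$, let $S=\sum_i(a_i\kappa_i\bmod q)$. Choose an integer $j_0\in[0,\lambda]$ with $|\mathbb ES-j_0q|\le q/2$ for uniform $a$. Put $y=a_0-S+j_0q$ and

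$$F_\kappa(c)=-1-2\prod_{j=-J}^{J-1}\Big(y-jq-\frac q4\Big)\Big(y-jq-\frac{3q}4\Big).$$

This is an odd integer. It is positive exactly when $jq+q/4<y<jq+3q/4$ for some $-J\le j<J$.

For an encryption of $z$ we have $y\equiv e+zq/2\pmod q$. So $F_\kappa<0$ if $z=0$, and $F_\kappa>0$ if $z=1$ and $|y|\le Jq$. The terms of $S$ are independent and lie in $[0,q]$. By Hoeffding's inequality,

$$\mathbb P(|y|>Jq)\le2e^{-2(J-2)^2/\lambda}\le\alpha.$$

Let $o(c)\in\{0,1\}^{(\lambda+1)q}$ list the indicators of the values of the coordinates of $c$. Each of the $4J$ factors is affine in $o(c)$. Its coefficients and its value are integers bounded in absolute value by $3\lambda q$. Take $\varphi(c)=(1,o(c))^{\otimes4J}$. All the size bounds follow from $2(3\lambda q)^{4J}+1\le M$. ∎

*Proof of Lemma 2.* Every arc joins nodes of different priorities. Nodes of higher priority bound a triple or output node only from above, and a pair node only from below. The rules give each node its unique best binary value subject to these bounds. In particular, the resulting vector is feasible.

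Consider another feasible binary vector, and let $j$ be the highest priority at which it differs. It loses at least $\Lambda^j$ at that priority. It gains at most $dM\Lambda^{j-1}<\Lambda^j$ at lower priorities. The rules thus give the only optimal vertex, and hence the only optimal solution. ∎

*Proof of Lemma 3.* Let $\nu$ be uniform on the integer grid $\mathcal G=\{jK/(4r^2):1\le j\le4r^2\}$, whose points all exceed $s$. Write $[k]$ for the point mass at $k$ in this proof. Define

$$P_0(k,\cdot)=\Big(1-\frac1{2s}\Big)[k]+\gamma_k[0]+\frac{k}{4sK}\,\nu,\qquad \gamma_k=\frac1{2s}\Big(1-\frac k{2K}\Big).$$

Then $1/(4s)\le\gamma_k\le1/(2s)$. Moreover,

$$(P_0g)(k)=\Big(1-\frac1{2s}\Big)g(k)+\frac{g(0)}{2s}+\frac{k}{4sK}\big(\nu g-g(0)\big),$$

so $P_0$ does not increase degrees.

For $k\le1$, let $P_1(k,\cdot)=P_0(k,\cdot)$. For $k\ge2$, let $y=\min\{k,s\}$ and define the signed measure

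$$\Gamma_k=[y]-[0]-y\big([k]-[k-1]\big).$$

Let $g$ have degree at most $r$, and let $\|\cdot\|$ be the supremum norm on the interval from $0$ to $K$. Markov's polynomial inequality states that $\|g'\|\le(2r^2/K)\|g\|$. Every point of the interval is within $K/(4r^2)$ of $\mathcal G$, so $\|g\|\le2\max_{\mathcal G}|g|$.

By the mean value theorem, $\Gamma_kg=y(g'(t_1)-g'(t_2))$ for some $0\le t_1,t_2\le k$. Applying Markov's inequality twice,

$$|\Gamma_kg|\le sk\|g''\|\le\frac{8skr^4}{K^2}\max_{\mathcal G}|g|=\frac{k}{8r^2K}\max_{\mathcal G}|g|.$$

By the Hahn-Banach theorem, there is a signed measure $\mu_k$ on $\mathcal G$ with $\|\mu_k\|_1\le k/(8r^2K)$ and $\mu_kg=\Gamma_kg$ for all such $g$. Set

$$P_1(k,\cdot)=P_0(k,\cdot)+\gamma_k(\Gamma_k-\mu_k).$$

This has total mass one and satisfies part 1. It is nonnegative for three reasons.

- The mass at $0$ cancels exactly.
- The mass $\gamma_ky\le1/2$ removed from $k$ is covered by the first term of $P_0$.
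- The last term of $P_0$ gives each grid point mass $k/(16sr^2K)\ge\gamma_k\|\mu_k\|_1$.

Part 2 follows. For part 3, the positive states reachable under $P_0$ are $k$ and the grid points, and $P_1$ adds only $k-1$ and $y$. ∎

## EC.3. Supplementary for Section 4

Fix the keys. We first record two properties of a block.

**(a) Independence.** All encryptions of $1$ at a given height have the same erasure probability. The number of them at stage $t$ is a function of $k_0,\dots,k_t$. Hence the conditional law of $f_t$ depends only on these counts. It follows that, given all the counts, the active subsets of $I_1,\dots,I_L$ are independent and uniform, and that the symbols are independent of both.

**(b) Extinction.** Given the past, $f_t=1$ has probability at most $b\alpha\le1/2$. By Lemma 3, each step therefore moves to $0$ with probability at least $1/(8s)$. Hence $\mathbb P(k_L>0)\le(1-1/(8s))^L\le\psi$.

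*Proof of Lemma 4.* The probability that some block has $s$ or more flags equal to $1$ is at most $M(Lb\alpha)^s$. By (b), the expected number of nonempty pair registers of height $jL$ is at most $(b\psi)^j$. So by (2), with probability at least $1-\delta$, every block has fewer than $s$ flags equal to $1$ and all pair registers of height $H$ are empty. Assume this event.

Suppose $f_t=1$ in some block. Then $k_t>0$, and at most $s-2$ earlier flags equal $1$. Since $k_0=K\ge s$, Lemma 3(3) gives $k_t\ge2$. By Lemma 3(2), layer $t+1$ has an active index.

We now check the rules of Lemma 2 for $\bar x$. Feasibility and rules 1 and 3 hold by construction. If a pair node has $\bar x_v=0$, then $F_{\kappa_\tau}(c_v)<0$, and by feasibility $v$ is not a side of any selected triple node.

If $v=\rho_{ij}[w_i,w_j]$ has $\bar x_v=1$, then its height is less than $H$. Consider the block in which it has stage $t<L$. Either $F_{\kappa_\tau}(c_v)>0$, or $f_t=1$. In the second case some $l\in I_{t+1}$ is active, and $\rho_{ijl}[w_i,w_j,w_l]$ is selected. Rule 2 holds in all cases. ∎

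*Proof of Lemma 5.* All densities and inner products are taken with respect to the law of pure noise. If $\ell_x$ is the density of $x+W$ for a binary vector $x$, then

$$\langle\ell_x,\ell_{x'}\rangle=A^{x^\top x'}\ge1. \tag{7}$$

Given the contents of a block's registers, the restrictions of $\bar x$ to their cones are independent. The law on each cone depends only on the content of that register, and $\bar x$ vanishes on the cone of an empty register. Let $\ell_{\rho,\xi}$ be the density of $\bar x+W$ on the cone of $\rho$, given that $\rho$ holds $\xi$. Put $\eta=M^{-3/4}$.

*Step 1: a cone reveals little more than its register.* We claim that

$$1\le\langle\ell_{\rho,\xi},\ell_{\rho,\xi'}\rangle\le A^{\mathbf 1\{\xi=\xi'\}}(1+\eta). \tag{8}$$

The lower bound follows by averaging (7). If $\rho$ has no child block, the inner product is exactly $A^{\mathbf 1\{\xi=\xi'\}}$.

Otherwise we use induction from the deepest blocks. Run the child block twice independently, from $\xi$ and from $\xi'$. The inner product equals $A^{\mathbf 1\{\xi=\xi'\}}\,\mathbb E\,\Pi$. Here $\Pi$ is the product of the corresponding inner products over the child's registers of stage at least $1$ that are nonempty in both runs. By induction, $\Pi\le(2A)^b$.

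With probability at least $1-b/M$, every index outside $I_0$ has different symbols in the two runs. Then every register in the product has different contents in the two runs. Its factor is $1$, unless it is a stage-$L$ pair register, in which case the factor is at most $1+\eta$. Such registers occur only when $k_L>0$ in the first run. By (b),

$$\mathbb E\,\Pi\le1+\psi\big((1+\eta)^b-1\big)+\frac bM(2A)^b\le1+2b\psi\eta+\frac{(4A)^b}{2M}\le1+\eta.$$

We used $b\eta\le1$, $2b\le2^b$, (2) and (5). This proves (8).

The functions $\phi_{\rho,\xi}=\ell_{\rho,\xi}-1$ have mean zero. By (8),

$$0\le\langle\phi_{\rho,\xi},\phi_{\rho,\xi'}\rangle\le\begin{cases}2A,&\xi=\xi',\\ \eta,&\xi\ne\xi'.\end{cases} \tag{9}$$

*Step 2: an orthogonal expansion.* Consider the registers of stage greater than $t$ whose indices in layers $0,\dots,t$ are all active. The other registers of these stages are surely empty. Let $\mathcal R$ range over sets of such registers, and let $N(\mathcal R)$ be the set of their indices in layers greater than $t$. Write $w_\rho$ for the tuple of symbols of the indices of $\rho$.

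By (a), the density of $Q_f$ is

$$\mathbb E\prod_\rho\big(1+\mathbf 1\{\rho\text{ nonempty}\}\,\phi_{\rho,w_\rho}\big)=\sum_{\mathcal R}a_f(\mathcal R)\,\Phi_{\mathcal R},\qquad \Phi_{\mathcal R}=\mathbb E_w\prod_{\rho\in\mathcal R}\phi_{\rho,w_\rho}.$$

Here $a_f(\mathcal R)$ is the probability that all of $N(\mathcal R)$ is active, and $\mathbb E_w$ averages over the symbols in layers greater than $t$. The functions $\Phi_{\mathcal R}$ do not depend on $f$. They are orthogonal, because the cones are disjoint and each $\phi_{\rho,\xi}$ has mean zero.

*Step 3: the terms of low degree agree.* Suppose $|N(\mathcal R)|\le r$. Let $n_j=|N(\mathcal R)\cap I_j|$ and $g_j(k)=\binom k{n_j}/\binom K{n_j}$, a polynomial of degree $n_j$. By (a),

$$a_f(\mathcal R)=\mathbb E\prod_{j>t}g_j(k_j).$$

Define $\tilde g_L=g_L$ and $\tilde g_j=g_j\cdot P_0\tilde g_{j+1}$ for $t<j<L$. By Lemma 3(1), each $\tilde g_j$ has degree at most $n_j+\dots+n_L\le r$. Hence the conditional mean of $\tilde g_{j+1}(k_{j+1})$ is $(P_0\tilde g_{j+1})(k_j)$, whichever value the flag $f_j$ takes. Conditioning successively from the last layer gives

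$$a_f(\mathcal R)=(P_f\tilde g_{t+1})(k_t),$$

which is the same for $f=0$ and $f=1$.

*Step 4: the terms of high degree are small.* Let $w,w'$ be independent draws of the symbols in layers greater than $t$. Then

$$\|\Phi_{\mathcal R}\|^2=\mathbb E\prod_{\rho\in\mathcal R}\langle\phi_{\rho,w_\rho},\phi_{\rho,w'_\rho}\rangle.$$

Suppose $w$ and $w'$ differ at $Z$ indices of $N(\mathcal R)$. A register has at most three indices, so $w_\rho\ne w'_\rho$ for at least $Z/3$ registers of $\mathcal R$. Each index agrees independently with probability $1/M$. By (9),

$$\|\Phi_{\mathcal R}\|^2\le(2A)^b\,\mathbb E\,\eta^{Z/3}\le(2A)^b\big(M^{-1}+M^{-1/4}\big)^{|N(\mathcal R)|}.$$

There are at most $2^b$ sets $\mathcal R$, and $|a_0(\mathcal R)-a_1(\mathcal R)|\le1$. By Steps 2 and 3 and by (5), the squared distance between the two densities is at most

$$(4A)^b(2M^{-1/4})^{r+1}\le2(2M^{-1/4})^r\le2M^{-r/5}.$$

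By the Cauchy-Schwarz inequality and (2), $\mathrm{TV}(Q_0,Q_1)\le M^{-r/10}\le\delta$. ∎
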